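# The Price of Exactness: Tight Limits on Computing Interval Abstractions of Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cauchi et al. abstract switched linear Gaussian systems into *interval Markov decision processes* (IMDPs) with exact transition intervals, and propose convex optimization for computing these intervals in high dimension. This work determines how close to exact an efficient algorithm can come on a single interval, in the worst case. The measure is the width of a sound interval divided by the width of the exact one. The answer depends on the dimension $m$ and on a bound $\omega$ on the half-widths of the target cell, in standard deviations of the noise. We show that: (i) for constant $\omega$, ratio $\pi/2+\varepsilon$ is attainable in polynomial time, while $\pi/2-\varepsilon$ is NP-hard; (ii) for $\omega^2=\Omega(\log m)$, the best polynomial-time ratio is $\min\{m,e^{\omega^2/4}\}^{1\pm o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$; and (iii) for quasi-polynomial time, under the randomized exponential time hypothesis, the regime changes at $\omega^2$ of order $\log\log m$. The lower bounds already hold for one stable mode and an abstraction with one cell.

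## 1 Introduction

A common way to verify a *stochastic hybrid system* (SHS) is to divide its state space into cells and enclose each cell-to-cell transition probability in an interval. The result is an IMDP [2], on which temporal logic properties can be checked and strategies synthesized [3]. Any enclosure is sound, but excess width can weaken the final guarantee.

For linear modes with Gaussian noise, Cauchi, Laurenti, Lahijanian, Abate, Kwiatkowska and Cardelli [1] align the grid with the noise, so that the transition probability becomes a product of differences of error functions. They prove that this product is log-concave, and conclude that both of its extrema over a cell can be found efficiently by convex optimization. The formulation has since been applied to event-triggered control [4] and to neural network dynamics [5]. However, log-concavity makes only the *maximum* a convex problem. Adams et al. [5] point out that the minimum is non-convex and is attained at a vertex, of which a grid cell has $2^m$. They also give a fast relaxation by a bounding box, which is now standard [6]. Recent work on the limits of abstraction concerns convergence under refinement [7] and the number of cells [8]. We know of no earlier hardness result or approximation ratio for the intervals themselves.

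This paper establishes both, with matching bounds. On the algorithmic side, (i) we extend Nesterov's $\pi/2$ theorem [9] to objectives with an additional nonnegative convex term, and (ii) we use it to enclose any transition probability within a factor $\pi/2+\varepsilon$ when cells are bounded relative to the noise. For arbitrary cells, (iii) we obtain ratio $O(R\log(2R))$, where $R=\min\{m,e^{\omega^2/4}\}$. By comparison, the bounding box has no finite ratio, even in the plane. On the hardness side, (iv) we show, under standard complexity assumptions, that neither the constant $\pi/2$ nor the exponent of $R$ can be lowered. Finally, (v) we construct systems on which the exact one-cell IMDP gives safety guarantees that no polynomial-time method of any kind can approach, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several ingredients come from the theory of approximation algorithms. Our rounding combines the Gaussian projection argument of Rietz [11] with the mean-preserving thresholds of Raghavendra and Tan [12]. The hardness of $\pi/2$ is a short reduction from a theorem of Briët, Regev and Saket [10]. The hardness for large cells starts from a theorem of Chan [13], and uses randomized products [14] and randomly perturbed assignments as in [15].

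In summary, the exact intervals of [1] cannot be computed in time polynomial in the dimension unless $\mathrm P=\mathrm{NP}$, and the results below quantify the width that must be given up.

## 2 Problem Formulation

We first reduce a transition of the abstraction to a normal form, and then define the quality of an enclosure.

### 2.1 Stochastic Hybrid Systems

As in [1], the continuous state $\mathbf x(k)\in\mathbb R^m$ evolves in mode $a$ by
$$\mathbf x(k+1)=F(a)\mathbf x(k)+G(a)\mathbf v(k),$$
where the $\mathbf v(k)$ are independent, identically distributed, centered Gaussian vectors. We assume that $G(a)\mathbf v(k)$ has nonsingular covariance. A linear change of coordinates turns this covariance into the identity, and the cells of mode $a$ are hyper-rectangles in the new coordinates.

### 2.2 Transition Intervals

Every source cell is an affine image of $C=[-1,1]^m$. Placing the origin at the center of the target cell gives the following form.

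**Definition 1 (Instance).** An instance consists of a rational $m\times m$ matrix $M$ with rows $a_i$, a rational vector $b$, and positive rationals $w_1,\dots,w_m$. For $s\in C$ and $Z\sim\mathcal N(0,I)$, let
$$p(s)=\mathbb P\Big(b+Ms+Z\in\prod_{i=1}^m[-w_i,w_i]\Big).$$
The *exact interval* is $[\check P,\hat P]=[\min_C p,\max_C p]$. We write $\bar w=\max_i w_i$.

**Definition 2 (Self-loop).** An instance is a *self-loop* if $b=0$, all $w_i$ equal some $w$, and $M=wF$, where every row of $F$ has $\ell_1$-norm at most $1/2$.

A self-loop is the transition from $X=[-w,w]^m$ to itself in the stable system
$$\mathbf x(k+1)=F\mathbf x(k)+\mathbf v(k),\qquad \mathbf v(k)\sim\mathcal N(0,I).\tag{1}$$
If $X$ is the only cell, the IMDP has two states, $X$ and a sink. Its bounds for the safety property $\mathcal G^{\le k}X$ (remain in $X$ for $k$ steps) are $\check P^k$ and $\hat P^k$. For $k=1$, the verification error used in [1] is therefore $\hat P-\check P$.

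### 2.3 Problem Statement

**Definition 3 (Ratio).** An algorithm has *ratio* $\rho\ge1$ if, given an instance and a precision $\tau$ in unary, it returns rationals $L\le\check P$ and $U\ge\hat P$ with
$$U-L\le\rho\,(\hat P-\check P)+2^{-\tau}.$$
A randomized algorithm must do so with probability at least $2/3$.

Exact computation corresponds to ratio $1$. A relative measure is needed because transition probabilities are often exponentially small in $m$.

**Problem 1 (Optimal enclosure).** Given a function $\omega(m)$, find the least ratio that an efficient algorithm can guarantee on instances with $\bar w\le\omega(m)$.

### 2.4 Overview of Proposed Approach

We work with the convex function $-\ln p$, expand it around an approximate minimizer, and bound its maximum. The difficulty is governed by how much its curvature varies. The table summarizes the results, with $R=\min\{m,e^{\omega^2/4}\}$ and any fixed $\varepsilon>0$.

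| Bound on $\bar w$ | Time | Attainable | Not attainable | Assuming |
|---|---|---|---|---|
| constant $\omega>0$ | polynomial | $\pi/2+\varepsilon$ | $\pi/2-\varepsilon$ | $\mathrm P\ne\mathrm{NP}$ |
| $1\le\omega^2=O(\log\log m)$ | quasi-polynomial | $\pi/2+\varepsilon$ | $\pi/2-\varepsilon$ | rETH |
| $\omega^2/\log\log m\to\infty$ | quasi-polynomial | $O(R\log R)$ | $R^{1-\varepsilon}$ | rETH |
| $\omega^2=\Omega(\log m)$ | polynomial | $O(R\log R)$ | $R^{1-\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

Here rETH is the randomized exponential time hypothesis. We use only its consequence that 3SAT formulas of size $\nu$ cannot be decided in randomized time $2^{\nu^{o(1)}}$. The proofs are collected in Appendix A.

## 3 Preliminaries

### 3.1 Curvature of the Kernel

For a scalar standard Gaussian $Z$, define
$$\psi_w(y)=-\ln\mathbb P(|y+Z|\le w),\qquad \chi_w(y)=\exp\big(-\tfrac12\max\{w-|y|,0\}^2\big).$$
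With $\psi_i=\psi_{w_i}$, we have $p=e^{-\Psi}$, where $\Psi(s)=\sum_i\psi_i(b_i+\langle a_i,s\rangle)$. The following lemma is a quantitative form of the log-concavity shown in [1].

**Lemma 1.** *The function $\psi_w$ is even and smooth, and everywhere*
$$\tfrac12\chi_w\le\psi_w''\le3(1+w)\chi_w,\qquad 1-w^2\le\psi_w''\le1,\qquad|\psi_w'''|\le2w.$$

We use two standard computational facts. First, $\psi_w$ and its first two derivatives can be evaluated to accuracy $2^{-\tau}$ in polynomial time, by power series and the asymptotic expansion of the Gaussian tail. Second, an efficiently evaluable convex function with Lipschitz constant $2^{\mathrm{poly}}$ can be minimized to that accuracy in polynomial time, over a cube or over the correlation matrices [16]. Real coefficients below are thus computed to polynomially many bits, and final endpoints are rounded outward.

### 3.2 Known Hardness Results

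**Fact 1** ([10, Theorem 1.3], in dual form). *Let $\mathrm{OPT}(A)=\max_{s\in C}\|As\|_2^2$. For every $\varepsilon\in(0,1/2)$ it is NP-hard, given a rational matrix $A$, to compute a number between $\mathrm{OPT}(A)$ and $(\pi/2-\varepsilon)\mathrm{OPT}(A)$.*

**Fact 2** ([13], applied to the Hadamard predicate). *Let $r\ge3$ with $r+1$ a power of two, and let $\varepsilon>0$. There is a polynomial-time reduction from 3SAT to lists of Boolean constraints, each on $r$ distinct variables and with exactly $r+1$ satisfying assignments, with the following property. If the formula is satisfiable, some assignment satisfies a fraction at least $1-\varepsilon$ of the constraints. Otherwise, none satisfies a fraction above $(r+1)2^{-r}+\varepsilon$.*

## 4 Transition Bounds as a Semidefinite Program

### 4.1 Centering

Fix $s^\circ\in C$, and let $y_i^\circ=b_i+\langle a_i,s^\circ\rangle$ and $z_i(s)=\langle a_i,s-s^\circ\rangle$. Define
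$$\ell(s)=\langle\nabla\Psi(s^\circ),s\rangle+\|\nabla\Psi(s^\circ)\|_1,\qquad B_i(z)=\psi_i(y_i^\circ+z)-\psi_i(y_i^\circ)-\psi_i'(y_i^\circ)z.$$
The function $\ell$ is nonnegative on $C$, and each $B_i$ is convex and nonnegative. With $U^\circ=p(s^\circ)e^{\ell(s^\circ)}$, we have the identity
$$p(s)=U^\circ e^{-D(s)},\qquad D(s)=\ell(s)+\sum_iB_i(z_i(s)).\tag{2}$$
It remains to bound $\Delta=\max_C D$ from above.

**Lemma 2.** *For $0<\xi\le1/10$, a rational $s^\circ\in C$ with $\ell(s^\circ)\le\xi$ can be found in time polynomial in the input and $\log(1/\xi)$. For such $s^\circ$, let $\rho\ge1$ and $\Delta'\in[\Delta,\infty]$ satisfy*
$$1-e^{-\Delta'}\le\rho(1-e^{-\Delta})+\xi.\tag{3}$$
*Then $[U^\circ e^{-\Delta'},U^\circ]$ contains $[\check P,\hat P]$ and has width at most $\rho(\hat P-\check P)+5\rho\xi$. Condition (3) holds whenever $\Delta'\le\rho\Delta+\xi$.*

All algorithms below use this lemma with $5\rho\xi\le2^{-\tau-1}$.

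### 4.2 Relaxation and Rounding

We relax a point of $C$ to a mean and a covariance:
$$\mathcal K=\{(x,Y): x\in C,\ Y\succeq0,\ Y_{jj}=1-x_j^2\text{ for all }j\},\qquad \sigma_i^2=z_i(x)^2+a_i^TYa_i.$$
In the variable $\begin{pmatrix}1&x^T\\x&Y+xx^T\end{pmatrix}$, the set $\mathcal K$ is the set of correlation matrices, and each $\sigma_i^2$ is affine. Every $s\in C$ has the *lift* $(s,\mathrm{diag}(1-s_j^2))\in\mathcal K$, at which $\sigma_i^2\ge z_i(s)^2$.

The usual hyperplane rounding controls quadratic terms, but it moves the mean and so does not control general convex terms. The next rounding keeps the mean exactly on an event of probability $2/\pi$.

**Proposition 1.** *For every $(x,Y)\in\mathcal K$ there are an event $E$ of probability $2/\pi$, a vector $g\sim\mathcal N(0,Y)$ independent of $E$, and a random point $S\in C$ such that*
$$\mathbb E[S\mid E]=x,\qquad\mathbb E[Sg^T]=\sqrt{2/\pi}\;Y.$$

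**Corollary 1.** *For every continuous convex $H:C\to[0,\infty)$ and all $h_i\ge0$,*
$$\max_{s\in C}\Big(H(s)+\sum_ih_iz_i(s)^2\Big)\ \ge\ \frac2\pi\max_{(x,Y)\in\mathcal K}\Big(H(x)+\sum_ih_i\sigma_i^2\Big).$$

For $H=0$ and $s^\circ=0$, this is Nesterov's theorem [9]. The convex term thus leaves the constant unchanged.

Let $J_i=[b_i-\|a_i\|_1,\,b_i+\|a_i\|_1]$ be the range of $b_i+\langle a_i,s\rangle$ on $C$. When the curvature varies little on these ranges, one semidefinite program suffices.

**Proposition 2.** *Suppose that $h_i/K\le\psi_i''\le h_i$ on $J_i$ for all $i$. Then*
$$V=\max_{(x,Y)\in\mathcal K}\Big(\ell(x)+\tfrac12\sum_ih_i\sigma_i^2\Big)$$
*satisfies $\Delta\le V\le\frac\pi2K\Delta$. In particular, for $\bar w<1$, ratio $\frac{\pi}{2(1-\bar w^2)}$ is attainable in polynomial time.*

## 5 Fine Discretizations

The loss $K$ in Proposition 2 can be removed for every fixed cell size.

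**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a deterministic algorithm with ratio $\pi/2+\varepsilon$ whose running time is a polynomial in the input length times*
$$(2m/\varepsilon)^{\exp(O(1+\bar w^2))/\varepsilon^2}.$$
*For fixed $\varepsilon$, this is polynomial if $\bar w=O(1)$ and quasi-polynomial if $\bar w^2=O(\log\log m)$.*

The idea is that only values of $D$ up to a constant matter, because beyond them the lower bound $0$ is accurate enough. At such values, all but boundedly many of the $z_i$ are small, and there $B_i$ is nearly quadratic. The algorithm enumerates the exceptional coordinates. Their contribution is convex but need not be close to quadratic, which is why Proposition 1 is needed.

**Theorem 2.** *For every fixed rational $w>0$ and every $\varepsilon\in(0,1/2)$, attaining ratio $\pi/2-\varepsilon$ is NP-hard, even on self-loops of half-width $w$.*

Hence computing the exact interval is NP-hard at every fixed resolution.

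## 6 Coarse Discretizations

Large cells are attractive in high dimension because they keep the IMDP small. They also make its intervals much harder to approximate.

### 6.1 Upper Bound

**Theorem 3.** *Let $\hat w=\max\{2,\bar w\}$. There is a deterministic polynomial-time algorithm, for all instances, with ratio*
$$\min\big\{m+1,\ 45\,\hat w^2e^{\hat w^2/4}\big\}.$$

The curvature ranges from roughly $e^{-\hat w^2/2}$ to $1$, so Proposition 2 alone would give the exponent $1/2$. The exponent $1/4$ comes from a dichotomy. Either the curvature varies by a factor of at most about $e^{\hat w^2/4}$, or a single coordinate shows that the exact interval is already wide.

### 6.2 Lower Bound

To show that this is optimal, we need systems in which it is hard to tell whether many coordinates can be pushed toward the boundary at once. A Gaussian tail also responds to a partial push, so the gap must be robust in the following sense.

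**Lemma 3.** *For every $\delta\in(0,1/10]$ there are an integer $\Gamma\ge2$, a polynomial $N_0$, and a randomized algorithm with the following property. Its input is a 3SAT formula of size $\nu$ and a power $N\ge N_0(\nu)$ of $\Gamma$. In time polynomial in $N$, it returns a rational $N\times N$ matrix $A$ whose rows have $\ell_1$-norm at most $1$. With probability at least $0.99$:*

- *if the formula is satisfiable, some $s\in\{\pm1\}^N$ has $(As)_i=1$ for at least $N^{1-\delta}$ indices $i$;*
- *otherwise, every $s\in\{\pm1\}^N$ has $|(As)_i|\ge\delta$ for at most $N^\delta$ indices $i$.*

**Proposition 3.** *Let $N$ be sufficiently large in terms of $\delta$, let $A$ satisfy the conclusion of Lemma 3, and let $m\ge N$. In time polynomial in $m$ one can construct from $A$ a self-loop of dimension $m$ with $w\le2\sqrt{\ln N}$ and $\hat P\ge(1-N^{-2+\delta})^m$, such that:*

- *if the formula is satisfiable, then $\check P\le\hat P\exp(-N^{\delta/2})$;*
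- *otherwise, $\check P\ge\hat P\,(1-N^{-1+4\delta})$.*

**Theorem 4.** *Let $\omega:\mathbb N\to\mathbb Q_{>0}$ be computable in time polynomial in $m$, let $R(m)=\min\{m,e^{\omega(m)^2/4}\}$, and fix $\varepsilon\in(0,1)$. Suppose that a randomized algorithm has ratio $R(m)^{1-\varepsilon}$ on self-loops with $w\le\omega(m)$.*

1. *If $\omega(m)^2=\Omega(\log m)$ and the algorithm takes polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *If $\omega(m)^2/\log\log m\to\infty$ and the algorithm takes quasi-polynomial time, then rETH fails.*

For example, if $\omega^2\sim\beta\ln m$, the optimal polynomial-time ratio is $m^{\min\{1,\beta/4\}\pm o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 6.3 Consequence for Verification

The same construction limits methods that do not use intervals at all.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that no randomized polynomial-time algorithm, given a stable system (1) and $X=[-w,w]^m$, distinguishes the following two cases:*

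- *for every $k$, the exact one-cell IMDP certifies $\mathcal G^{\le k}X$ with probability at least $1-k\,m^{-1+\varepsilon}$ from all of $X$;*
- *from some initial state in $X$, the system satisfies $\mathcal G^{\le1}X$ with probability at most $\exp(-m^\gamma)$.*

In the first case, two abstract states certify safety for nearly $m$ steps. Yet every sound polynomial-time method, whether it uses grids or barrier certificates, fails to certify even one step from all of $X$ on some such system.

**Remark 1.** The lower bounds are asymptotic and concern the worst case. They do not affect the correctness theorem of [1], which takes the intervals as given, or diagonal $M$, for which the problem separates. Vertex enumeration costs $2^m$ evaluations, which is polynomial in the size of a full grid with at least two cells per axis. What is excluded is an exact construction that is polynomial in the dimension and the number of cells for *all* grids. Reducing the number of states therefore does not by itself make exact abstraction scalable.

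## 7 Examples

We compare the guarantees above with the bounding-box relaxation [5, 6], which optimizes the $i$-th factor of $p$ over $J_i$ separately for each $i$.

### 7.1 Example 1 - Neighboring Cells

Let $m=2$, $w_1=w_2=1$, $b=(2,2)$, and $a_1=-a_2=(\lambda,0)$. With $f=e^{-\psi_1}$, we have $p(s)=f(2+\lambda s_1)f(2-\lambda s_1)$. This is even in $\lambda s_1$, so the exact width is $O(\lambda^2)$ as $\lambda\to0$. The bounding box gives the width $f(2-\lambda)^2-f(2+\lambda)^2=\Theta(\lambda)$. Its ratio is thus unbounded, whereas Theorem 1 guarantees $\pi/2+\varepsilon$.

### 7.2 Example 2 - Growth with the Dimension

Consider a self-loop with $M=\lambda\mathsf H/m$, where $\mathsf H$ is a Hadamard matrix. Then $\max_C\|Ms\|_2^2=\lambda^2$, while every coordinate of $Ms$ ranges over $[-\lambda,\lambda]$. As $\lambda\to0$, the exact width is asymptotic to $\hat P\psi_w''(0)\lambda^2/2$, and the bounding box gives $m$ times this value. For $w\le1/3$, the single program of Proposition 2 has ratio below $1.77$ in every dimension.

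## 8 Conclusions

Under standard complexity assumptions, this work has determined how accurately the transition intervals of a linear SHS can be computed efficiently. The optimal loss is $\pi/2$ for cells on the scale of the noise, and $\min\{m,e^{\omega^2/4}\}^{1\pm o(1)}$ for large cells. The algorithmic guarantees are per interval. How they propagate to the final error of a multi-cell synthesis problem is left open, as is a deterministic version of the reduction in Lemma 3.

## Appendix A: Proofs

Throughout, $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, and $c=\sqrt{2/\pi}=2\phi(0)$.

### A.1 Proof of Lemma 1

We have $\psi_w(y)=y^2/2-\ln\int_{-w}^we^{ty}\phi(t)\,dt$, which is even and smooth. Let $T$ have the law $\mathcal N(y,1)$ conditioned on $[-w,w]$. Differentiation gives
$$\psi_w''(y)=1-\operatorname{Var}T,\qquad\psi_w'''(y)=-\mathbb E(T-\mathbb ET)^3.$$
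Since $0\le\operatorname{Var}T\le w^2$, we obtain $1-w^2\le\psi_w''\le1$.

Assume $y\ge0$. The variable $y-T$ has density $f=\phi/P$ on $[\alpha,\beta]=[y-w,y+w]$, where $P=\Phi(\beta)-\Phi(\alpha)$. Let $\mu$ be its mean. As $vf(v)=-f'(v)$, its variance equals $-\int_\alpha^\beta(v-\mu)f'(v)\,dv$. Integration by parts yields
$$\psi_w''(y)=(\beta-\mu)f(\beta)+(\mu-\alpha)f(\alpha).\tag{4}$$
In particular $\operatorname{Var}T\le1$, and so $|\psi_w'''|\le2w\operatorname{Var}T\le2w$.

**Lower bound.** Let $f_{\max}$ be the maximum of $f$. Then
$$\mu-\alpha=\int_0^\infty\mathbb P(y-T>\alpha+t)\,dt\ge\int_0^{1/f_{\max}}(1-tf_{\max})\,dt=\frac1{2f_{\max}}.$$
The maximum is attained at $\max\{\alpha,0\}$, so $f(\alpha)/f_{\max}=\chi_w(y)$. Now (4) gives $\psi_w''\ge\chi_w/2$.

**Upper bound.** For $y\ge w$, we have $\psi_w''\le1=\chi_w$. For $y<w$, we have $f(\beta)\le f(\alpha)$ and $P\ge\Phi(w)-\Phi(0)\ge0.34\min\{w,1\}$. Hence (4) gives
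$$\psi_w''(y)\le2w\,\phi(0)\chi_w(y)/P\le3(1+w)\chi_w(y).\qquad∎$$

### A.2 Proof of Lemma 2

Let $\Lambda=\sum_i\|a_i\|_2^2$, which bounds the Hessian of $\Psi$ by Lemma 1. Note that $\ell(s^\circ)=\max_{s\in C}\langle\nabla\Psi(s^\circ),s^\circ-s\rangle$. Moving from $s^\circ$ a fraction $t\in(0,1]$ of the way to a maximizing $s$ shows that
$$\min_C\Psi\le\Psi(s^\circ)-t\,\ell(s^\circ)+2m\Lambda t^2.$$
Take $t=\xi/(1+4m\Lambda)$, and let $s^\circ$ minimize $\Psi$ to within $t\xi/2$. Then $\ell(s^\circ)\le\xi$.

By (2), $\check P=U^\circ e^{-\Delta}$ and $\hat P\le U^\circ$, which gives the containment. Moreover, $U^\circ\le e^\xi\hat P\le\hat P+2\xi\le3$. By (3), the width is at most
$$\rho(U^\circ-\check P)+3\xi\le\rho(\hat P-\check P)+5\rho\xi.$$
The last claim holds because $t\mapsto1-e^{-t}$ is increasing, concave and $1$-Lipschitz on $[0,\infty)$, and vanishes at $0$. ∎

### A.3 Proof of Proposition 1

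**A scalar inequality.** Let $x(t)=2\Phi(t)-1$ and $v(t)=\sqrt{1-x(t)^2}$. We claim that
$$v(t)\le1-c^2\big(1-e^{-t^2/2}\big).\tag{5}$$
By symmetry, assume $t\ge0$. The square $[-t,t]^2$ contains the disc of radius $t$. Comparing their Gaussian measures gives $x^2\ge1-e^{-t^2/2}$, and hence $v^3\le v^2\le e^{-t^2/2}$. Since $x'=ce^{-t^2/2}$, we get $(x/v)'=x'/v^3\ge c$, and so $x/v\ge ct$. Therefore
$$-v'=xx'/v\ge c^2te^{-t^2/2}.$$
Integration from $0$ to $t$ proves (5).

**The rounding.** Take $g\sim\mathcal N(0,Y)$ and an independent event $E$ of probability $c^2$. If $|x_j|=1$, then row $j$ of $Y$ vanishes and $S_j=x_j$ meets both requirements. Otherwise, choose $t_j$ with $x(t_j)=x_j$, and set
$$v_j=v(t_j),\qquad G_j=g_j/v_j,\qquad R_j=\operatorname{sign}(G_j+t_j\mathbf 1_E).$$
The variable $G_j$ is standard Gaussian. Thus $\mathbb E[R_j\mid E]=x_j$, and by (5),
$$\mathbb E[R_jG_j]=c^2\cdot ce^{-t_j^2/2}+(1-c^2)\,c\ \ge\ cv_j.$$
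Let $\theta_j=cv_j/\mathbb E[R_jG_j]\in(0,1]$, and define
$$S_j=(1-\theta_j)x_j+\theta_jR_j\in[-1,1].$$
Then $\mathbb E[S_j\mid E]=x_j$ and $\mathbb E[S_jG_j]=cv_j$. For every $k$, the variable $g_k-(Y_{jk}/v_j)G_j$ is centered and independent of $(G_j,\mathbf 1_E)$. Hence $\mathbb E[S_jg_k]=cY_{jk}$. ∎

### A.4 Proofs of Corollary 1 and Proposition 2

Fix $(x,Y)\in\mathcal K$ and apply Proposition 1. For nonnegative convex $H$, Jensen's inequality gives
$$\mathbb EH(S)\ge c^2\,\mathbb E[H(S)\mid E]\ge c^2H(x).\tag{6}$$
Let $\zeta_i=z_i(x)\mathbf 1_E+c\langle a_i,g\rangle$. Then
$$\mathbb E[\zeta_iz_i(S)]=\mathbb E\zeta_i^2=c^2\sigma_i^2,\qquad\mathbb E|\zeta_i|^3\le3\sigma_i^3.\tag{7}$$
The equalities follow by expansion, using Proposition 1. For the inequality, a standard Gaussian has third absolute moment $2c$, and $c(2c)^{1/3}<1$. Hence $\|\zeta_i\|_{L^3}\le|z_i(x)|+(a_i^TYa_i)^{1/2}\le\sqrt2\,\sigma_i$.

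By (7) and the Cauchy–Schwarz inequality, $\mathbb Ez_i(S)^2\ge c^2\sigma_i^2$. Together with (6), this proves Corollary 1.

Under the hypothesis of Proposition 2, Taylor's theorem gives, for $s\in C$,
$$D(s)\le\ell(s)+\tfrac12\sum_ih_iz_i(s)^2\le KD(s).$$
Lifting a maximizer of $D$ shows that $V\ge\Delta$. Corollary 1 with $H=\ell$ shows that $c^2V\le K\Delta$. For $\bar w<1$, Lemma 1 allows $h_i=1$ and $K=1/(1-\bar w^2)$, and Lemma 2 applies with any $\Delta'\in[V,V+\xi]$. ∎

### A.5 Proof of Theorem 1

Let $W=\lceil\bar w\rceil$, and choose a rational $\kappa\in[\frac14e^{-W^2/2},\frac12e^{-W^2/2}]$. By Lemma 1,
$$\kappa\le B_i''\le1,\qquad|B_i'''|\le2W.$$
Choose a rational $\delta\in[\varepsilon/20,\varepsilon/10]$, so that $\rho:=\frac{\pi}{2(1-\delta)^2}\le\frac\pi2+\varepsilon$. Put
$$h_i=B_i''(0),\qquad\eta=\frac{\delta\kappa^3}{4W}.$$
A *guess* is a vector $t\in(\eta^2\mathbb Z)^m$ with at most $4/(\kappa\eta^2)$ nonzero entries, each of modulus at most $2/\sqrt\kappa$. For each guess, define
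$$V_t=\max_{(x,Y)\in\mathcal K}\Big[\ell(x)+\sum_{t_i\ne0}\big(B_i(t_i)+B_i'(t_i)(z_i(x)-t_i)\big)+\sum_{t_i=0}\frac{h_i}2\min\{\sigma_i^2,\eta^2\}\Big].$$
This maximizes a concave piecewise affine function over the correlation matrices. The number of guesses is at most $(1+4m/(\sqrt\kappa\,\eta^2))^{4/(\kappa\eta^2)}$, so $V=\max_tV_t$ can be approximated within the stated time. We show that
$$(1-\delta)\min\{\Delta,2\}\le V\le\frac{\Delta}{(1-\delta)c^2}.\tag{8}$$

**Left inequality.** Since $D(s^\circ)=\ell(s^\circ)<2$, continuity gives $s\in C$ with $D(s)=\min\{\Delta,2\}$. Write $z_i=z_i(s)$. From $B_i(z)\ge\kappa z^2/2$ we obtain $\sum_iz_i^2\le4/\kappa$. Set $t_i=0$ if $|z_i|\le\eta$. Otherwise, let $t_i$ be $z_i$ rounded toward zero to a multiple of $\eta^2$, which is nonzero. Then $t$ is a guess.

If $t_i\ne0$, the tangent at $t_i$ underestimates $B_i(z_i)$ by at most
$$\eta^4/2\le\eta^2z_i^2/2\le(\eta^2/\kappa)B_i(z_i)\le\delta B_i(z_i).$$
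If $t_i=0$, then
$$B_i(z_i)\le\tfrac12h_iz_i^2+\tfrac13W|z_i|^3\le(1+\delta)\tfrac12h_iz_i^2,$$
and $\min\{\sigma_i^2,\eta^2\}\ge z_i^2$ at the lift of $s$. Evaluating the objective at this lift gives $V_t\ge(1-\delta)D(s)$.

**Right inequality.** Fix a guess $t$ and a maximizer $(x,Y)$ for $V_t$, and take $S$ and $\zeta_i$ as in A.4. Let $B_i^*$ be the convex conjugate of $B_i$. Its derivative is the inverse function of $B_i'$. Thus $B_i^*$ and its derivative vanish at $0$, its second derivative at $0$ is $1/h_i$, and its third derivative has modulus at most $2W/\kappa^3$. By Fenchel's inequality and Taylor's theorem, for all real $z$ and $\lambda$,
$$B_i(z)\ge\lambda z-B_i^*(\lambda)\ge\lambda z-\frac{\lambda^2}{2h_i}-\frac W{3\kappa^3}|\lambda|^3.$$
Let $\theta=\min\{1,\eta/\sigma_i\}$, with $\theta=1$ if $\sigma_i=0$. Substitute $z=z_i(S)$ and $\lambda=h_i\theta\zeta_i$, and take expectations. Using (7), and then $\theta\le1$, $h_i\le1$ and $\theta\sigma_i\le\eta$, we get
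$$\begin{aligned}
\mathbb EB_i(z_i(S))&\ge c^2h_i\theta\sigma_i^2-\tfrac12c^2h_i\theta^2\sigma_i^2-\frac W{\kappa^3}h_i^3\theta^3\sigma_i^3\\
&\ge\Big(1-\frac{\pi W\eta}{\kappa^3}\Big)c^2\,\frac{h_i}2\,\theta^2\sigma_i^2\ \ge\ (1-\delta)\,c^2\,\frac{h_i}2\min\{\sigma_i^2,\eta^2\}.
\end{aligned}$$
We use this bound for the indices with $t_i=0$. For the remaining terms, apply (6) to $H=\ell+\sum_{t_i\ne0}B_i\circ z_i$. This function is nonnegative, and each $B_i$ lies above its tangents. Summing gives $\Delta\ge\mathbb ED(S)\ge(1-\delta)c^2V_t$, which proves (8).

**Output.** Compute a rational $V'\in[\frac V{1-\delta},\frac V{1-\delta}+\xi]$. By (8),
$$\min\{\Delta,2\}\le V'\le\rho\Delta+\xi.$$
If $V'<2$, then $\Delta\le V'$, and Lemma 2 applies with $\Delta'=V'$. Otherwise $\Delta\ge1.9/\rho$. Since $\rho(1-e^{-1.9/\rho})$ increases with $\rho$,
$$\rho(1-e^{-\Delta})\ge\tfrac\pi2\big(1-e^{-3.8/\pi}\big)>1,$$
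and Lemma 2 applies with $\Delta'=\infty$. ∎

### A.6 Proof of Theorem 2

Let $A\ne0$ be an input for Fact 1. After scaling and padding with zeros, it is a square integer matrix. With $\Lambda=\sum_{i,j}|A_{ij}|$, we have $1\le\mathrm{OPT}(A)\le\Lambda^2$. For a small rational constant $\mu\in(0,w/2]$, put $\lambda=\mu/\Lambda$ and consider the self-loop with $M=\lambda A$.

Take $s^\circ=0$ in (2). Then $\ell=0$ and $U^\circ=\hat P=e^{-m\psi_w(0)}$. Let $h=\psi_w''(0)>0$. On $C$ we have $\sum_iz_i^2\le\mu^2$. Lemma 1 therefore gives $\Delta\le\mu^2/2$ and $B_i(z_i)=(1+O(\mu))\,hz_i^2/2$, with constants depending only on $w$. Consequently,
$$\hat P-\check P=\hat P(1-e^{-\Delta})=(1+O(\mu))\,Q\cdot\mathrm{OPT}(A),\qquad Q=\hat Ph\lambda^2/2.$$
The number $Q$ is at least $2^{-\mathrm{poly}}$, and can be computed to relative error $\mu$ in polynomial time. Choose $\tau$ of polynomial size with $2^{-\tau}\le\mu Q$. An algorithm with ratio $\pi/2-\varepsilon$ then returns $L$ and $U$ with
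$$(1-O(\mu))\,\mathrm{OPT}(A)\le\frac{U-L}Q\le\big(\tfrac\pi2-\varepsilon+O(\mu)\big)\mathrm{OPT}(A).$$
For small enough $\mu$, a rescaling of this quotient solves the problem of Fact 1 with parameter $\varepsilon/2$. ∎

### A.7 Proof of Theorem 3

**Ratio $m+1$.** The function $D$ is a sum of $m+1$ nonnegative terms. The maximum of $\ell$ is $2\|\nabla\Psi(s^\circ)\|_1$, and that of $B_i\circ z_i$ corresponds to an endpoint of $J_i$. Each of these maxima is at most $\Delta$, so their sum lies in $[\Delta,(m+1)\Delta]$, and Lemma 2 applies.

If $\hat w^2>4m$, this is the smaller of the two ratios and we stop. Otherwise we also run the following procedure, for which $\log(1/\xi)$ is then polynomial, and intersect the two enclosures.

**Ratio $45\hat w^2e^{\hat w^2/4}$.** Let $\chi_i^+$ and $\chi_i^-$ be the maximum and minimum of $\chi_{w_i}$ on $J_i$. Their logarithms are rational, so the following cases can be distinguished exactly.

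**Case 1: $\chi_i^+\le e^{\hat w^2/4}\chi_i^-$ for all $i$.** By Lemma 1, Proposition 2 applies with $h_i=3(1+\hat w)\chi_i^+$ and $K=6(1+\hat w)e^{\hat w^2/4}$. The resulting ratio is $3\pi(1+\hat w)e^{\hat w^2/4}\le45\hat w^2e^{\hat w^2/4}$.

**Case 2: $\chi_i^+>e^{\hat w^2/4}\chi_i^-$ for some $i$.** Since $\chi_i^-\ge e^{-\hat w^2/2}$, we have $\chi_i^+\ge e^{-\hat w^2/4}$. The function $\ln\chi_{w_i}$ is $\hat w$-Lipschitz, so $J_i$ has length at least $\hat w/4\ge1/\hat w$. Take a subinterval of length $1/\hat w$ that contains a maximizer of $\chi_{w_i}$ on $J_i$. On it,
$$\psi_i''\ge h:=\tfrac12e^{-1-\hat w^2/4}.$$
If $u$ and $v$ are the values of $z_i$ corresponding to its endpoints, then
$$2\Delta\ge B_i(u)+B_i(v)-2B_i\big(\tfrac{u+v}2\big)\ge\frac h{4\hat w^2}.$$
Hence $1/\Delta\le44\hat w^2e^{\hat w^2/4}$. Since $1/(1-e^{-\Delta})\le1+1/\Delta$, condition (3) holds with $\Delta'=\infty$ and $\rho=45\hat w^2e^{\hat w^2/4}$. ∎

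### A.8 Proof of Lemma 3

Choose $r\ge3$, with $r+1$ a power of two, so large that
$$\Gamma:=\lceil(4r+4)^{1/\delta}\rceil\le\tfrac14e^{r\delta^2/2}.$$
Apply Fact 2 with $\varepsilon=2^{-r}$, obtaining constraints on $n=\mathrm{poly}(\nu)$ variables with values $\pm1$. Choose $N_0$ so that $N\ge N_0(\nu)$ implies $N\ge\nu$ and $N^\delta\ge n$, and that $N$ exceeds a sufficiently large constant. Write $N=\Gamma^k$.

Sample $u\in\{0,\pm1\}^n$ by choosing a uniformly random constraint and a uniformly random one of its $r+1$ satisfying assignments, extended by zeros. For $s\in\{\pm1\}^n$, the probability that $\langle u,s\rangle=r$ equals the fraction of constraints satisfied by $s$, divided by $r+1$.

The rows of $A$ are $N$ independent copies of
$$a=\frac{u_1+\dots+u_k}{kr},$$
where the $u_j$ are independent copies of $u$. They have $\ell_1$-norm at most $1$. We append $N-n$ zero columns, which play no further role.

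**Satisfiable case.** Some $s$ has $\mathbb P(\langle u,s\rangle=r)\ge1/(2r+2)$. For this $s$,
$$\mathbb P(\langle a,s\rangle=1)\ge(2r+2)^{-k}\ge2^kN^{-\delta}.$$
The number of such rows is binomial with mean at least $2N^{1-\delta}$. By Chebyshev's inequality, it is at least $N^{1-\delta}$ with probability $1-o(1)$.

**Unsatisfiable case.** Every $s'\in\{\pm1\}^n$ has $\mathbb P(\langle u,s'\rangle=r)\le2^{1-r}$. Fix $s\in\{\pm1\}^n$ and $\lambda\in\mathbb R$. Form $s'$ by independently keeping each coordinate of $s$ with probability $e^\lambda/(2\cosh\lambda)$ and flipping it otherwise. Given $u$, the event $\langle u,s'\rangle=r$ has probability $e^{\lambda\langle u,s\rangle}/(2\cosh\lambda)^r$. Averaging over $u$ gives
$$\mathbb Ee^{\lambda\langle u,s\rangle}\le2(\cosh\lambda)^r\le2e^{r\lambda^2/2}.$$
Markov's inequality with $\lambda=\pm\delta$ now yields
$$\mathbb P(|\langle a,s\rangle|\ge\delta)\le2\big(2e^{-r\delta^2/2}\big)^k\le2(2\Gamma)^{-k}\le1/N.$$
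Let $j=\lceil N^\delta\rceil\ge n$. The probability that some $s$ has at least $j$ such rows is at most
$$2^n\binom NjN^{-j}\le2^j/j!=o(1).\qquad∎$$

### A.9 Proof of Proposition 3

Let $\beta=\sqrt{\ln N}$ and $\theta_0=(2-\sqrt{2-4\delta})\beta$, so that $\beta/2<\theta_0<3\beta/4$. Choose rationals
$$w\in[2\beta-1,2\beta],\qquad\theta\in[\theta_0-1,\theta_0].$$
Let $M$ be $\theta A$, padded with zeros to size $m\times m$. For large $N$ we have $1\le\theta\le w/2$, so this defines a self-loop.

Take $s^\circ=0$ in (2). Then $\ell=0$ and $\check P=\hat Pe^{-\Delta}$. Also,
$$\hat P=(2\Phi(w)-1)^m\ge(1-e^{-w^2/2})^m\ge(1-N^{-2+\delta})^m.$$
Every $B_i$ equals $B(z)=\psi_w(z)-\psi_w(0)$, which is even and increasing in $|z|$. The padded rows contribute nothing to $D$.

We have $B(z)=\int_0^z(z-y)\psi_w''(y)\,dy$, and $\chi_w$ increases on $[0,w]$. By Lemma 1,
$$B(z)\le\tfrac32(1+w)z^2\chi_w(z)\quad(0\le z\le w),\qquad B(\theta)\ge\tfrac14\chi_w(\theta-1).$$
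Furthermore,
$$\tfrac12(w-\theta)^2=(1-2\delta)\beta^2+O(\beta),\qquad\tfrac12(w-\delta\theta)^2\ge(2-2\delta)\beta^2-O(\beta).$$
Since $e^{O(\beta)}=N^{o(1)}$, it follows that
$$B(\theta)=N^{-1+2\delta+o(1)},\qquad B(\delta\theta)\le N^{-2+2\delta+o(1)}.$$
In the satisfiable case, $\Delta\ge N^{1-\delta}B(\theta)\ge N^{\delta/2}$. In the unsatisfiable case, the convex function $D$ is maximized at a vertex of $C$, and so
$$\Delta\le N^\delta B(\theta)+N\,B(\delta\theta)\le N^{-1+4\delta}.$$
Both claims follow from $\check P=\hat Pe^{-\Delta}$. ∎

### A.10 Proofs of Theorem 4 and Corollary 2

Fix a rational $0<\delta\le\min\{\varepsilon/5,1/10\}$. Let $\tilde R(m)$ be an integer in $[R(m)/3,R(m)]$, computed in time polynomial in $m$. In both parts of the theorem, $R(m)\to\infty$.

Given a formula of large size $\nu$, let $m$ be the least integer with $\tilde R(m)\ge\Gamma N_0(\nu)$. Let $N$ be the largest power of $\Gamma$ not exceeding $\tilde R(m)$. Then
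$$N_0(\nu)\le N\le m,\qquad R(m)\le3\Gamma N,\qquad2\sqrt{\ln N}\le\omega(m).$$
Lemma 3 and Proposition 3 give a self-loop with $w\le\omega(m)$ and $\hat P\ge2^{-m}$. Run the assumed algorithm on it with $\tau=m+3$. With probability at least $0.65$, both the reduction and the algorithm succeed. In that event, a satisfiable formula gives
$$U-L\ge\hat P-\check P\ge\hat P/2,$$
while an unsatisfiable one gives
$$U-L\le(3\Gamma N)^{1-\varepsilon}N^{-1+4\delta}\hat P+\hat P/8\le\hat P/4.$$
Since $\hat P=(2\Phi(w)-1)^m$ can be evaluated directly, this decides the formula with bounded error.

It remains to bound $m$. By minimality, $R(m-1)<3\Gamma N_0(\nu)$. In part 1, $R(m)\ge m^{\Omega(1)}$, so $m$ is polynomial in $\nu$, and $\mathrm{NP}\subseteq\mathrm{BPP}$. In part 2, $R(m)$ eventually exceeds every fixed power of $\log m$. Hence $\log m=\nu^{o(1)}$, and the total time is $2^{(\log m)^{O(1)}}=2^{\nu^{o(1)}}$. This proves Theorem 4.

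For Corollary 2, let $m=N$ be the least power of $\Gamma$ that is at least $N_0(\nu)$, and put $\gamma=\delta/2$. Suppose that the reduction succeeds. If the formula is satisfiable, then $\check P\le\exp(-m^\gamma)$, and $\check P$ is the true one-step safety probability from some state of $X$. Otherwise, for large $m$,
$$\check P\ge1-m^{-1+\delta}-m^{-1+4\delta}\ge1-m^{-1+\varepsilon},$$
so the IMDP bound $\check P^k$ is at least $1-k\,m^{-1+\varepsilon}$. Distinguishing the two cases in randomized polynomial time would therefore place 3SAT in BPP. ∎
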